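\documentclass[aps,11pt,final,notitlepage,oneside,onecolumn,nobibnotes,nofootinbib,noshowpacs,centertags]{revtex4}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mm}{\mathfrak m}
\newcommand{\II}{\mathcal I}
\newcommand{\JJ}{\mathcal J}
\newcommand{\WW}{\mathcal W}
\newcommand{\EE}{\mathcal E}

\begin{document}

\title{On the Limits of the Oscillatory-Mode Criterion for the Stabilization of Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Chang, a mechanical system with one degree of underactuation can be Lyapunov stabilized by energy shaping, with a non-degenerate minimum of the new energy, exactly when all uncontrollable modes of its linearization are oscillatory. It is shown here that with two degrees of underactuation this criterion does not guarantee stabilizability by any method. For every pair of frequencies, a smooth frictionless system with three degrees of freedom and one non-integrable actuator is constructed that meets the criterion but that no control, open-loop or closed-loop, renders Lyapunov stable. For equal frequencies an analytic system with the same property is given. The reach of the criterion is then determined exactly: a linearization that meets it guarantees Lyapunov stabilizability of every smooth frictionless mechanical system with that linearization if and only if its stiffness matrix is nonsingular or it has at most one uncontrollable mode. In these two cases, for any degree of underactuation, a port-Hamiltonian closed loop is obtained locally, with an energy that need not be quadratic in the momenta. The feedback has any prescribed finite smoothness, and it can be taken analytic when the system is analytic.
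\end{abstract}

\maketitle

\section{Introduction}

Many machines have vibration modes that their actuators do not reach to first order. When friction is negligible, these modes leave eigenvalues on the imaginary axis under every smooth feedback, and for a general nonlinear system the linearization then does not decide stability. Mechanical systems are exceptional. By the Lagrange--Dirichlet theorem, an uncontrolled mechanical system whose linear modes all oscillate is Lyapunov stable, whatever its nonlinear terms and resonances are.

The energy shaping method extends this principle to controlled systems, by seeking a feedback under which a new energy with a minimum at the equilibrium does not increase. Chang \cite{Ch10,Ch14} proved that a system with one degree of underactuation can be shaped in this way, with a non-degenerate minimum, if and only if its linearization is controllable or has an oscillatory uncontrollable part. We call this condition the \emph{oscillatory-mode criterion}. For linear systems it is valid at every degree of underactuation. One may therefore hope that it always guarantees Lyapunov stabilizability, at least if controllers more general than those of \cite{Ch14} are admitted.

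Two examples show what is involved. Take the system with two degrees of freedom from the introduction of \cite{Ch14}, in which $u$ acts on $q_2$, and attach an oscillator $z$ to it:
\begin{equation}\label{ex:one}
H=\frac12(p_1^2+p_2^2+p_z^2)-\frac12q_1^2+q_1q_2+\frac12(1+q_1)z^2 .
\end{equation}
The law $u=7q_1-4q_2+5p_1-2p_2$ given there makes the linearization Lyapunov stable. However, a small oscillation $z\approx R\cos t$ excites the harmonic $R^2(5\cos2t+3\sin2t)/68$ in $q_1$. The power $-q_1zp_z$ received by the oscillator then has mean $3R^4/272$ to leading order, so the center manifold carries an unstable focus. A good linear design is thus not enough. For (\ref{ex:one}) a better feedback exists, as will follow from Theorem~\ref{thm:suff}.

For the second example let $z\in\mathbb R^2$ and $y\in\mathbb R$, write $s$ for the momentum of $y$, and put
\begin{equation}\label{ex:two}
H=\frac12s^2+e^yE,\qquad E=\frac12|p_z-sA(z)|^2+U(z),\qquad G=\begin{bmatrix}A(z)\\1\end{bmatrix}.
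\end{equation}
Here $Gu$ is the control force, $A(0)=0$, and $U$ has a non-degenerate minimum $U(0)=0$. If $A=0$, the law $u=-y-s$ shapes the energy to $H+\frac12y^2$ and stabilizes the origin. For general $A$ the linearization is the same, but along every trajectory
\begin{equation}\label{ex:pump}
\dot E=E\,A(z)\cdot\dot z .
\end{equation}
Each loop described by $z$ multiplies $E$ by $\exp\oint A\cdot dz$. The control can bend the path of $z$ only where the curl of $A$ is nonzero. If the path keeps encircling the curl without touching it, the oscillation grows and the controller cannot interfere. We shall make this happen arbitrarily close to the equilibrium.

We now recall the earlier work. Potential shaping with damping injection goes back to \cite{TaAr81,vdS86}. Total energy shaping was developed as the method of controlled Lagrangians \cite{BlLeMa00} and as interconnection and damping assignment passivity-based control (IDA-PBC) \cite{OrSp02,OrvdS02}. Controllable linear systems were treated in \cite{Ze02}, and the oscillatory-mode criterion is due to \cite{Ch10,Ch14}; see also \cite{Gh10} for one degree of underactuation. Grillo, Salomone and Zuccalli \cite{GrSaZu16} re-examined the criterion for two degrees of freedom. Ng, Chang and Labahn \cite{NgChLa13} gave sufficient conditions for energy shaping with two degrees of underactuation and at least four degrees of freedom. These results concern controllers that come with an energy of mechanical type. For general systems with uncontrollable imaginary eigenvalues, the center manifold and bifurcation methods of \cite{Ae85,AbFu86} give conditions on the nonlinear terms. We know of no earlier example of a mechanical system that meets the criterion and defeats every controller.

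This paper has four results. First, for any two frequencies we construct a smooth system with three degrees of freedom and one input that meets the criterion and cannot be Lyapunov stabilized by any control. It has the same Taylor series as a system that potential shaping stabilizes. Second, for equal frequencies we give an explicit analytic system that cannot be stabilized either, so the phenomenon is not caused by flat functions alone. Third, we prove that the criterion does suffice, for the general form of IDA-PBC, when the Hessian of the potential is nonsingular or there is at most one uncontrollable mode. Lastly, we conclude that in the smooth category these are exactly the linearizations that guarantee Lyapunov stabilizability.

\section{Main Results}

After fixing notation, we define a very weak and a strong notion of stabilizability. The counterexamples are proved for the weak notion and the positive result for the strong one. Together they give a necessary and sufficient condition that is the same for both.

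\subsection{Notation}

A mechanical system with $n$ degrees of freedom and $m\ge1$ inputs is
\begin{equation}\label{sys}
\dot q=\partial_pH,\qquad \dot p=-\partial_qH+G(q)u,\qquad H=\frac12p^TM^{-1}(q)p+V(q),
\end{equation}
where $M=M^T\succ0$, $\operatorname{rank}G=m$ and ${\mathbf d}V(0)=0$. The data are smooth ($C^\infty$) near $q=0$. As in \cite{Ch14}, the columns of $G$ need not span an integrable co-distribution. We abbreviate (\ref{sys}) as $\dot x=f(x)+g(x)u$ with $x=(q,p)$, and write $L_F$ for the derivative along a vector field $F$. The energy balance is
\begin{equation}\label{balance}
\dot H=v^Tu,\qquad v=G^TM^{-1}p .
\end{equation}

The linearization $\Sigma^\ell$ is determined by $M(0)$, $G(0)$ and the stiffness matrix $S=D^2V(0)$. Choose linear coordinates with $M(0)=I$. The columns of the matrices $S^jG(0)$, $j\geq 0$, span an $S$-invariant subspace, whose orthogonal complement is also invariant. With orthonormal coordinates $\eta$ on the subspace and $z\in\mathbb R^d$ on the complement, $\Sigma^\ell$ reads
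\begin{equation}\label{normal}
\ddot z=-S_uz,\qquad \ddot\eta=-S_c\eta+G_cu .
\end{equation}
The matrices $S_u$ and $S_c$ are symmetric and the pair $(S_c,G_c)$ is controllable, so no eigenvector of $S_c$ lies in $\ker G_c^T$. We call $d\le n-m$ the number of uncontrollable modes. Put $\xi=(z,p_z)$ and $w=(\eta,p_\eta)$, and write (\ref{normal}) as
\[
\dot\xi=A_u\xi,\qquad \dot w=A_cw+B_cu .
\]
Then $(A_c,B_c)$ is controllable and $v=B_c^Tw+O(|x|^2)$. The oscillatory-mode criterion asks that $A_u$ be diagonalizable with nonzero imaginary eigenvalues. This is equivalent to
\[
S_u\succ0,
\]
which is understood to hold when $d=0$.

Three lemmas will be used. The first is the classical first-order averaging theorem \cite{SaVeMu07}. The second is a local form of the known fact that a system with a Lyapunov function can be written in port-Hamiltonian form; compare \cite{OrvdS02}.

\begin{lemma}\label{lem:avg}
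Let $\mathcal D\subset\mathbb R^k$ be open, and let $\Psi(X,\tau)$ be smooth on $\mathcal D\times\mathbb R$ and periodic in $\tau$, with mean $\bar\Psi(X)$. Let $\bar X:[0,T_0]\to\mathcal D$ solve $\bar X'=\bar\Psi(\bar X)$. For small $\delta>0$, the solution of $X'=\delta\Psi(X,\tau)$ with $X(0)=\bar X(0)$ exists in $\mathcal D$ on $[0,T_0/\delta]$, and $X(\tau)-\bar X(\delta\tau)=O(\delta)$ uniformly on that interval.
\end{lemma}

\begin{lemma}\label{lem:pH}
Let $\widehat H$ have a non-degenerate minimum at $0$. Suppose that $L_F\widehat H=-Y^TQY$, where $Y(x)$ is a vector with $Y(0)=0$ and $Q(x)$ is a symmetric matrix with $Q(0)\succ0$. If $F,\widehat H,Y,Q$ are $C^{r+3}$ (respectively, analytic), then near $0$
\[
F=(J-D)\nabla\widehat H
\]
with $C^r$ (respectively, analytic) matrices $J=-J^T$ and $D=D^T\succeq0$.
\begin{proof}
Regard all functions as functions of the local coordinates $\vartheta=\nabla\widehat H(x)$. Write $Y=\Theta\vartheta$ with $\Theta=\int_0^1\partial_\vartheta Y(t\vartheta)\,dt$, and put $D=\Theta^TQ\Theta$ and $Z=F+D\vartheta$. Then $Z\cdot\vartheta=0$, and differentiation gives $\sum_j\vartheta_j\partial_iZ_j=-Z_i$. Hence the skew-symmetric matrix
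\[
J_{ij}=\int_0^1t\,(\partial_jZ_i-\partial_iZ_j)(t\vartheta)\,dt
\]
satisfies $J\vartheta=\int_0^1\frac{d}{dt}\big(tZ(t\vartheta)\big)\,dt=Z$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:hyp}
If $\det S\neq0$, then $A_h=A_c-B_cB_c^T$ has no eigenvalue on the imaginary axis, and the pair $(B_c^T,A_h)$ is observable.
\begin{proof}
An eigenvector of $A_h$ has the form $(\eta,\lambda\eta)$ with $(\lambda^2+\lambda G_cG_c^T+S_c)\eta=0$. We have $\lambda\neq0$ because $S_c$ is nonsingular. We have $G_c^T\eta\neq0$, because otherwise $\eta$ would be an eigenvector of $S_c$ in $\ker G_c^T$. Thus $B_c^T$ annihilates no eigenvector of $A_h$, which is observability. If $\lambda=i\nu$ with $\nu$ real, then $\eta^*(\lambda^2+\lambda G_cG_c^T+S_c)\eta$ has imaginary part $\nu|G_c^T\eta|^2\neq0$, a contradiction.
\end{proof}
\end{lemma}

\subsection{Two Notions of Stabilizability}

We call (\ref{sys}) \emph{confinable} if for every small $r_2>0$ there is $r_1>0$ with the following property: for each initial state with $|x(0)|<r_1$, some locally integrable input $u:[0,\infty)\to\mathbb R^m$ produces a trajectory with $|x(t)|<r_2$ for all $t\ge0$. The input may be unbounded and may depend on $x(0)$ in any way. A system that is Lyapunov stabilized by a static, dynamic, time-varying or discontinuous controller is confinable, since the controller supplies such an input.

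We say that (\ref{sys}) admits a \emph{general IDA-PBC law} of class $C^r$, $r\geq1$, if near $0$
\begin{equation}\label{target}
f(x)+g(x)u(x)=\big(J(x)-D(x)\big)\nabla\widehat H(x),\qquad J=-J^T,\quad D=D^T\succeq0,
\end{equation}
where $u,J,D,\widehat H$ are $C^r$, and $\widehat H$ is at least $C^2$ with a non-degenerate minimum at $0$. This is the form used in \cite{OrvdS02}. The closed loops of \cite{Ch14} are the special cases in which, among other things, $\widehat H$ is kinetic plus potential energy and the damping acts through $G$. Since $\widehat H$ is a Lyapunov function for (\ref{target}), a system with a general IDA-PBC law is confinable.

\subsection{Systems That No Control Can Stabilize}

Both systems in this section have $n=3$, $m=1$ and the linearization
\begin{equation}\label{lin3}
\ddot z_1=-\omega_1^2z_1,\qquad \ddot z_2=-\omega_2^2z_2,\qquad \ddot y=u,
\end{equation}
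which meets the oscillatory-mode criterion. If $(q(t),p(t),u(t))$ is a trajectory for the potential $V$, then $(q(ct),cp(ct),c^2u(ct))$ is one for $c^2V$. We may therefore take $\omega_1=1$ in the proofs.

\subsubsection{Case of Smooth Systems with Arbitrary Frequencies}

The construction borrows two ideas. That a one-form can act through its circulation on paths that never meet its curl is familiar from the Aharonov--Bohm effect \cite{AhBo59}. Flat perturbations were used by Douady \cite{Do88} to destabilize elliptic fixed points of uncontrolled symplectic maps. What has to be added here is that the escaping motions do not respond to the input.

\begin{theorem}\label{thm:smooth}
For all $\omega_1,\omega_2>0$ there is a smooth mechanical system on $\mathbb R^3$ with linearization (\ref{lin3}) and the following properties.
\begin{description}
\item[(a)] For all $0<r_1<r_2$, the ball $|x|<r_1$ contains a nonempty open set of initial states from which no locally integrable input keeps the trajectory in the ball $|x|<r_2$ for all $t\geq0$. In particular, the system is not confinable.
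\item[(b)] The Taylor series of $M$, $V$ and $G$ at $0$ are those of an analytic system that is Lyapunov stabilized by potential shaping and damping injection.
\end{description}
\begin{proof}
Write $\omega=\omega_2$. We use (\ref{ex:two}) with
\[
U=\frac12z_1^2+\frac12\omega^2z_2^2+\frac14z_2^4,\qquad A=(a(z),0)^T,
\]
where $a$ will be smooth, with $|a|\le1$ and all derivatives zero at $z=0$. The linearization is then (\ref{lin3}), and (b) holds by comparison with $a=0$.

\emph{Step 1: equations of motion.} Let $\mu=p_z-sA$, so that $E=\frac12|\mu|^2+U$. From (\ref{sys}),
\[
\dot z=e^y\mu,\qquad \dot s=-e^yE+u,\qquad \dot p_z=e^y(-\nabla U+s\mu_1\nabla a)+Au .
\]
The input cancels in $\dot\mu$. In the time $\tau=\int_0^te^y\,dt$ we have $z'=\mu$ and
\begin{equation}\label{zeq}
z_1''=-z_1+Ea-s\,z_2'\,\partial_2a,\qquad
z_2''=-\omega^2z_2-z_2^3+s\,z_1'\,\partial_2a .
\end{equation}
A solution of (\ref{zeq}) for $s\equiv0$ along which $\partial_2a=0$ is also a solution for every continuous function $s(\tau)$. By uniqueness, it is the motion of $z$ from its initial data under every input.

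\emph{Step 2: one resonant family.} Let $h(\tau)$ solve $h''=-\omega^2h-h^3$ with $h(0)=\epsilon>0$ and $h'(0)=0$. Its period
\[
T=4\int_0^{\pi/2}\Big(\omega^2+\frac{\epsilon^2}{2}(1+\sin^2\phi)\Big)^{-1/2}d\phi
\]
is continuous and strictly decreasing in $\epsilon$. Hence there are arbitrarily small $\epsilon$ for which $T=2\pi N/N'$ with $N,N'$ odd and coprime. Fix one.

The numbers $h(l\pi)$, $l\in\mathbb Z$, form a finite set. None is zero, because $h$ vanishes only at the times $(2i+1)T/4$, and $2lN'=(2i+1)N$ is impossible by parity. Moreover $h(l\pi)=\epsilon$ exactly when $l\pi\in T\mathbb Z$, that is, when $2N\mid l$. Choose $b\in(0,\epsilon/4)$ such that $|h(l\pi)|>2b$ for all $l$, and $h(l\pi)<\epsilon-3b$ when $2N\nmid l$. Choose $\theta_0\in(0,\pi/8)$ such that $|h(\tau)-h(l\pi)|<b$ whenever $|\tau-l\pi|\le2\theta_0$. Put $c=\frac12\epsilon\sin\theta_0$ and
\begin{align*}
\mathcal D&=\{(R,\theta)\mid R>\epsilon/2,\ |\theta|<\theta_0\},\\
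\Gamma&=\{(R\sin(\tau+\theta),h(\tau))\mid (R,\theta)\in\mathcal D,\ \tau\in\mathbb R\}.
\end{align*}
At a point of $\Gamma$ with $|z_1|\le c$ we have $|\tau+\theta-l\pi|<\theta_0$ for some $l$. Therefore, at such a point,
\begin{equation}\label{gates}
|z_2|>b,\qquad
\begin{cases}
\epsilon-b<z_2\le\epsilon&\text{if }2N\mid l,\\
z_2<\epsilon-2b&\text{otherwise.}
\end{cases}
\end{equation}
Let $\chi_1$ be smooth and even, with integral $1$ and support in $(-c,c)$. Let $\chi_2$ be smooth, with support in $(\epsilon-2b,\epsilon+2b)$, and equal to $1$ on $[\epsilon-b,\epsilon+b]$. Put $\alpha(z)=\chi_1(z_1)\chi_2(z_2)$. By (\ref{gates}), $\partial_2\alpha$ vanishes on a neighborhood of $\Gamma$.

\emph{Step 3: growth along the family.} Take $a=\delta\alpha$ and $s\equiv0$ in (\ref{zeq}). Set $z_2=h(\tau)$, $z_1=R\sin(\tau+\theta)$ and $z_1'=R\cos(\tau+\theta)$. Then $E=\frac12R^2+U(0,\epsilon)$ and
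\[
R'=\delta E\alpha\cos(\tau+\theta),\qquad \theta'=-\frac{\delta E\alpha}{R}\sin(\tau+\theta).
\]
This system has period $2\pi N$ in $\tau$. Fix $(R,\theta)\in\mathcal D$. By (\ref{gates}), $\alpha$ is nonzero during the period $|\tau|\le\pi N$ only where $\phi=\tau+\theta$ satisfies $|\phi|<\theta_0$, and there $\alpha=\chi_1(R\sin\phi)$. Since $R\sin\theta_0>c$ and $\chi_1$ is even,
\[
\int_{-\theta_0}^{\theta_0}\chi_1(R\sin\phi)\cos\phi\,d\phi=\frac1R,\qquad
\int_{-\theta_0}^{\theta_0}\chi_1(R\sin\phi)\sin\phi\,d\phi=0 .
\]
The averaged system is thus
\[
\bar R'=\frac{\bar R^2/2+U(0,\epsilon)}{2\pi N\bar R},\qquad\bar\theta'=0 .
\]
Its solution from $(\epsilon,0)$ stays in $\mathcal D$, and $\bar R\to\infty$. By Lemma~\ref{lem:avg}, for any $R_*$ and all sufficiently small $\delta>0$, the exact solution from $(\epsilon,0)$ reaches $R>R_*$ without leaving $\mathcal D$. Up to that time, $z$ stays in $\Gamma$.

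\emph{Step 4: superposition.} Carry out Step 2 for a sequence $\epsilon_j$ with $\epsilon_{j+1}<\frac12\min(b_j,c_j)$. Choose $\delta_j>0$ so small that Step 3 applies with $R_*=j$ and that $\|\delta_j\alpha_j\|_{C^j}\le2^{-j}$. Then
\[
a=\sum_{j\ge1}\delta_j\alpha_j
\]
is smooth and $|a|\le1$. Its derivatives vanish at $0$, since each term vanishes near $0$.

For $i>j$, the support of $\alpha_i$ lies in the closed box $|z_1|\le c_j$, $|z_2|\le b_j$, which $\Gamma_j$ avoids by (\ref{gates}). For $i<j$, it lies in $z_2\ge\epsilon_i/2$, whereas $|z_2|\le\epsilon_j<\epsilon_i/8$ on $\Gamma_j$. Hence $a=\delta_j\alpha_j$ and $\partial_2a=0$ on a neighborhood of $\Gamma_j$.

\emph{Step 5: conclusion.} Let $x_j$ be the state with $z=(0,\epsilon_j)$, $p_z=(\epsilon_j,0)$ and $y=s=0$. Choose $j$ with $|x_j|<r_1$ and $j^2>2r_2^2$. By Steps 3 and 4 and continuous dependence, for all initial states near $x_j$ the solution of (\ref{zeq}) with $s\equiv0$ reaches $z_1^2+\mu_1^2>j^2$ at a finite $\tau$, and $\partial_2a=0$ along it until then.

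Suppose that an input keeps the trajectory from such a state in $|x|<r_2$. Then $y$ is bounded, so $\tau\to\infty$ as $t\to\infty$. By Step 1 the trajectory reaches $z_1^2+\mu_1^2>j^2$. But $|a|\leq1$ gives $z_1^2+\mu_1^2\le2|x|^2<j^2$, a contradiction.
\end{proof}
\end{theorem}

For this system, $\widehat M=M$ and $\widehat V=V+\frac12y^2$ satisfy the kinetic matching conditions of \cite{Ch14} exactly, and the potential matching conditions up to the flat error $ay$. With two degrees of underactuation, therefore, a positive definite formal solution of the matching PDEs does not imply that a smooth system can be stabilized at all.

\subsubsection{Case of Analytic Systems with Equal Frequencies}

In an analytic system the curl of $A$ cannot vanish on an open set unless it vanishes identically. We instead choose the mass matrix so that it cancels the effect of the curl along a family of spirals.

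\begin{theorem}\label{thm:analytic}
For $\omega_1=\omega_2>0$ there is an analytic mechanical system near $0\in\mathbb R^3$ with linearization (\ref{lin3}) that is not confinable. More precisely, $f$ and $g$ are tangent to a four-dimensional analytic manifold $\mathcal N\ni0$ with coordinates $(z,y,p_y)$, on which $\rho=\frac12|z|^2$ satisfies $\dot\rho\ge\frac12\omega_1\rho^3$ for every input.
\begin{proof}
Subscripts $\rho$, $y$, $p_\rho$, $\Lambda$ on the functions below denote partial derivatives.

\emph{Step 1: auxiliary functions.} Define functions of $(\rho,y)$ by
\begin{gather*}
\beta=1-\rho^3(1+y),\qquad \EE=\frac{\beta^2-\beta^6}{2\rho^2},\qquad L=\rho(\beta^{-1}+\beta^3),\\
\Omega=\frac{\EE_\rho}{2\beta^3},\qquad
\sigma=\frac{\rho^2\EE_y}{2\beta^3}=\frac{\rho^3}{2}(3\beta^2-\beta^{-2}),\qquad
P=2\rho\int_0^y\Omega(\rho,y')\,dy' .
\end{gather*}
They are analytic near $(0,0)$, and
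\[
\EE=2\rho(1+y)+O(\rho^4),\qquad L=2\rho+O(\rho^4),\qquad \Omega=1+y+O(\rho^3).
\]
Treating $\rho$ and $\beta$ as independent variables, one verifies $dL+\rho^3\beta^{-3}d\EE=2\beta^3d\rho$. The two components of this identity and the definition of $P$ give
\begin{equation}\label{idents}
L_\rho+2\rho^3\Omega=2\beta^3,\qquad L_y=-2\rho\sigma,\qquad P_y=2\rho\Omega .
\end{equation}
Write $L=2\rho L_1$ and $P=2\rho P_1$, and define $k_1,k_2$ by
\begin{equation}\label{k12}
L_1k_1+4\rho^2P_1k_2=\Omega,\qquad P_1k_1+L_1k_2=\frac{\sigma}{4\rho^2}.
\end{equation}
The coefficients and right-hand sides are analytic, and the determinant is $1$ at $\rho=0$. So $k_1,k_2$ are analytic, with $k_1(0,0)=1$.

\emph{Step 2: the system.} Let $z^\perp=(-z_2,z_1)$, $A=\frac12\rho z^\perp$, $s=p_y$ and $\mu=p_z-sA$. Put
\begin{gather*}
H=\frac12s^2+K,\qquad K=\frac{k_1}{2}|\mu|^2+k_2(z\cdot\mu)(z^\perp\cdot\mu)+V,\qquad G=\begin{bmatrix}A\\1\end{bmatrix},\\
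V=\EE-\frac12(\sigma P+\Omega L)=\rho(1+y)+O(\rho^4).
\end{gather*}
This is an analytic mechanical system with $M(0)=I$ and linearization (\ref{lin3}). Let
\[
\mathcal N=\{\mu=Pz+L_1z^\perp\}.
\]

\emph{Step 3: invariance.} For $z\neq0$ use the coordinates $(\rho,\varphi,y)$, where $\varphi$ is the polar angle of $z$, and their conjugate momenta. Then $G=dy+\rho^2d\varphi$ and $\mu=p_\rho z+\Lambda z^\perp/(2\rho)$ with $\Lambda=p_\varphi-\rho^2s$. As a function of $(\rho,y,p_\rho,\Lambda)$,
\[
K=k_1\Big(\rho p_\rho^2+\frac{\Lambda^2}{4\rho}\Big)+2k_2\rho\,p_\rho\Lambda+V,
\]
and (\ref{sys}) gives, for every input,
\begin{align*}
\dot\rho&=K_{p_\rho},&\dot p_\rho&=-K_\rho+2\rho sK_\Lambda,\\
\dot y&=s-\rho^2K_\Lambda,&\dot\Lambda&=\rho^2K_y-2\rho sK_{p_\rho}.
\end{align*}
The manifold $\mathcal N$ is $\{p_\rho=P,\ \Lambda=L\}$. On it, (\ref{k12}) says that $K_\Lambda=\Omega$ and $K_{p_\rho}=\sigma$. Euler's identity for the quadratic part of $K$ then gives $K=\EE$. Differentiating this along $\mathcal N$, we find
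\[
K_\rho=\EE_\rho-\sigma P_\rho-\Omega L_\rho,\qquad K_y=\EE_y-\sigma P_y-\Omega L_y .
\]
Therefore, on $\mathcal N$,
\begin{align*}
\frac{d}{dt}(p_\rho-P)&=-\EE_\rho+\Omega(L_\rho+\rho^2P_y)+s(2\rho\Omega-P_y),\\
\frac{d}{dt}(\Lambda-L)&=\rho^2\EE_y-\sigma(L_\rho+\rho^2P_y)-s(2\rho\sigma+L_y).
\end{align*}
By (\ref{idents}), the coefficients of $s$ vanish and $L_\rho+\rho^2P_y=2\beta^3$. The remaining terms cancel by the definitions of $\Omega$ and $\sigma$. Hence $f$ and $g$ are tangent to $\mathcal N$ where $z\neq0$, and by continuity everywhere.

\emph{Step 4: conclusion.} Fix a small ball around $0$ in which $\sigma\ge\frac12\rho^3$. A trajectory that starts on $\mathcal N$ with $z\ne0$ stays on $\mathcal N$ and satisfies $\dot\rho=\sigma\geq\frac12\rho^3$ as long as it is in the ball. It must therefore leave the ball. Such initial states accumulate at $0$.
\end{proof}
\end{theorem}

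\subsection{Stabilization in the Remaining Cases}

The linearization (\ref{lin3}) has a singular stiffness matrix and two uncontrollable modes. We now show that every counterexample needs a singular stiffness matrix and at least two such modes. In the proof, $O(x)$ denotes a matrix function of the relevant regularity that vanishes at $x=0$.

\begin{theorem}\label{thm:suff}
Suppose that $S_u\succ0$, and that $\det S\neq0$ or $d\le1$. Then for every finite $r\ge1$ the system (\ref{sys}) admits a general IDA-PBC law of class $C^r$, on a neighborhood that may depend on $r$. If $M$, $V$ and $G$ are analytic, it admits an analytic one.
\begin{proof}
In each case we produce a feedback and a function $\widehat H$ to which Lemma~\ref{lem:pH} applies. For $d=0$, a linear feedback and a quadratic Lyapunov function do this, so assume $d\geq1$.

\emph{Case 1: $\det S\ne0$, smooth data.} Let $F=f-gv$ be the system with damping added at the actuators. It may be unstable. Its linear part is $\operatorname{diag}(A_u,A_h)$, where $A_u$ has imaginary spectrum and $A_h$ is hyperbolic by Lemma~\ref{lem:hyp}. By the center manifold theorem \cite{Ke67}, $F$ has a locally invariant manifold $w=\psi(\xi)$ of class $C^{r+5}$, with $\psi=O(|\xi|^2)$. Put $e=w-\psi(\xi)$. Since $L_Fe$ vanishes where $e=0$,
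\[
L_Fe=(A_h+O(x))e,\qquad L_ge=B_c+O(x).
\]
The pair $(A_h,B_c)$ is controllable, so there are $K$ and $\Pi=\Pi^T\succ0$ with
\begin{equation}\label{lyap}
\Pi(A_h+B_cK)+(A_h+B_cK)^T\Pi=-I .
\end{equation}
Set
\begin{equation}\label{law}
u=-v+Ke,\qquad \widehat H=H+\kappa\,e^T\Pi e .
\end{equation}
The quadratic part of $H$ is a positive definite form in $\xi$ plus a form in $w$. Hence $\widehat H$ has a non-degenerate minimum at $0$ for large $\kappa$. By (\ref{balance}),
\[
\frac{d\widehat H}{dt}=-|v|^2+v^TKe-\kappa\,e^T(I+O(x))e .
\]
For large $\kappa$, Lemma~\ref{lem:pH} applies with $Y=(v,e)$.

\emph{Case 2: $\det S\ne0$, analytic data.} A center manifold need not be analytic. We replace it with the ideal generated by the successive derivatives of $v$, the functions that also appear in the Jurdjevic--Quinn method \cite{JuQu78}. We use the fact that rings of convergent power series are Noetherian, together with the lemmas of Nakayama and Artin--Rees \cite{AtMa69}.

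Keep $F=f-gv$. Let $\mm$ be the maximal ideal of the ring of analytic germs at $x=0$, and let $\II$ be the ideal generated by the components of all $L_F^jv$, $j\ge0$. The space $\WW=\II/\mm\II$ is finite-dimensional and is spanned by the classes of these components. Since $F(0)=0$, the operator $L_F$ acts on $\WW$.

Taking linear parts gives a map from $\WW$ to linear forms that intertwines $L_F$ with the action of the linear part of $F$. Its image is spanned by the components of $B_c^TA_h^jw$, so by Lemma~\ref{lem:hyp} it consists of all linear forms in $w$. Its kernel is $\WW_0=(\II\cap\mm^2)/\mm\II$.

We claim that the eigenvalues of $L_F$ on $\WW_0$ lie on the imaginary axis. Choose a vector $\tilde w$ of elements of $\II$ with linear part $w$, and use $(\xi,\tilde w)$ as coordinates. Let $\JJ$ be the ideal of $\mathbb R\{\xi\}$ obtained by restricting $\II$ to $\tilde w=0$. Then $\JJ\subset\II\cap\mm^2$, and each element of $\II\cap\mm^2$ is congruent to its restriction modulo $\mm\II$. So $\JJ$ maps onto $\WW_0$. Let $F_0(\xi)$ be the $\xi$-component of $F$ on $\tilde w=0$. For $\phi\in\JJ$, the restriction of $L_F\phi$ is $L_{F_0}\phi$. Hence $\JJ$ is invariant under $L_{F_0}$, and the surjection intertwines $L_{F_0}$ with $L_F$.

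Let $\mathfrak n$ be the maximal ideal of $\mathbb R\{\xi\}$. The surjection annihilates $\mathfrak n\JJ$, which contains $\JJ\cap\mathfrak n^k$ for large $k$ by the Artin--Rees lemma. Thus $\WW_0$ is a quotient of an invariant subspace of $\mathbb R\{\xi\}/\mathfrak n^k$. On the latter space $L_{F_0}$ is block triangular with respect to degree, and its eigenvalues are sums of eigenvalues of $A_u$. This proves the claim.

Because $A_h$ is hyperbolic, $\WW_0$ has an invariant complement $\WW_1$. Choose vectors $e$ and $\gamma$ of elements of $\II$ that represent bases of $\WW_1$ and $\WW_0$, with $e=w+O(|x|^2)$ and $\gamma=O(|x|^2)$. (If $\WW_0=0$, omit $\gamma$.) By Nakayama's lemma, the components of $Y=(e,\gamma)$ generate $\II$. Hence there are constant matrices $A_0,C_0$ with
\begin{gather*}
L_Fe=A_he+O(x)Y,\qquad L_F\gamma=A_0\gamma+O(x)Y,\qquad v=B_c^Te+C_0\gamma+O(x)Y,\\
L_ge=B_c+O(x),\qquad L_g\gamma=O(x).
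\end{gather*}
The components of $C_0A_0^j\gamma$ are the $\WW_0$-parts of a spanning set of $\WW$, so $(C_0,A_0)$ is observable. Choose $K_0$ such that $A_0-K_0C_0$ is Hurwitz, and a symmetric $\Pi_1$ with $2\gamma^T\Pi_1(A_0-K_0C_0)\gamma=-|\gamma|^2$. Then, for some $c>0$,
\[
2\gamma^T\Pi_1A_0\gamma\le-\frac12|\gamma|^2+c\,|C_0\gamma|^2 .
\]
Put $\Pi_0=\Pi_1/c$, take $K,\Pi$ from (\ref{lyap}), and set
\[
u=-v+Ke,\qquad \widehat H=H+\kappa\,e^T\Pi e+\gamma^T\Pi_0\gamma .
\]
The quadratic part of $\widehat H$ is the same as in Case 1. Up to a term $Y^TO(x)Y$, the derivative $d\widehat H/dt$ equals
\[
-|B_c^Te+C_0\gamma|^2+(B_c^Te+C_0\gamma)^TKe-\kappa|e|^2+2\gamma^T\Pi_0A_0\gamma .
\]
This quadratic form in $Y$ is negative definite on $e=0$, and is therefore negative definite for large $\kappa$. Lemma~\ref{lem:pH} applies.

\emph{Case 3: $d=1$.} All objects in this case are smooth, and analytic if the data are. Let $S_u=\omega^2$. Choose $K_1$ such that $S_c+G_cK_1$ has negative real eigenvalues, and let $F=f-gK_1\eta$. The eigenvalues of $DF(0)$ are $\pm i\omega$ and nonzero real numbers. Moreover $F(\mathcal Tx)=-\mathcal TF(x)$, where $\mathcal T(q,p)=(q,-p)$. The reversible Lyapunov center theorem \cite{De76,Va82} gives a disc of periodic orbits. We recall the argument, because we need regularity at the center of the disc.

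Consider $\Omega X'-F(X)=0$ for $2\pi$-periodic $C^1$ functions $X(\tau)$, near $(X,\Omega)=(0,\omega)$. The linearized operator has kernel $\{\operatorname{Re}(\zeta e^{i\tau}\mathbf v)\mid\zeta\in\mathbb C\}$, where $\mathbf v$ has $\xi=(1,i\omega)$ and $w=0$, and its range is a closed complement of the kernel. The implicit function theorem solves the range equation as $X=X_{\zeta,\Omega}$ and leaves one complex equation $b(\zeta,\Omega)=0$. Time shifts and the reversal $X(\tau)\mapsto\mathcal TX(-\tau)$ give
\[
b(e^{i\theta}\zeta,\Omega)=e^{i\theta}b(\zeta,\Omega),\qquad b(\bar\zeta,\Omega)=-\overline{b(\zeta,\Omega)} .
\]
By Whitney's theorem on even functions, $b=i\zeta\,b_1(|\zeta|^2,\Omega)$ with $b_1$ real, and $b_1(0,\Omega)=\Omega-\omega$. Solve $b_1=0$ for $\Omega=\Omega(|\zeta|^2)$. Then $\zeta\mapsto X_{\zeta,\Omega(|\zeta|^2)}(0)$ parametrizes an invariant surface $w=\psi(\xi)$, with $\psi=O(|\xi|^2)$, on which $\dot\zeta=i\Omega\zeta$.

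Regard $\zeta$ as a function of $\xi$, and put $e=w-\psi(\xi)$. Under $u=-K_1\eta+K_2e$,
\[
\dot e=\mathcal A(\zeta,e)e,\qquad \frac{d}{dt}|\zeta|^2=c(\zeta,e)e,
\]
where the row vector $c$ is $O(|x|^2)$. Choose $K_2$ such that $\mathcal A(0,0)$ is Hurwitz, and let $\Pi\succ0$ solve $\Pi\mathcal A(0,0)+\mathcal A(0,0)^T\Pi=-I$. Let $\Phi(t,\zeta)$ solve $\dot\Phi=\mathcal A(e^{i\Omega t}\zeta,0)\Phi$ with $\Phi(0,\zeta)=I$, and let $T=2\pi/\Omega$. For small $\zeta$ the spectral radius of $\Phi(T,\zeta)$ is less than $1$, so we can define
\[
\lambda(\zeta)=\int_0^\infty c(e^{i\Omega t}\zeta,0)\Phi(t,\zeta)\,dt
=\Big(\int_0^Tc(e^{i\Omega t}\zeta,0)\Phi(t,\zeta)\,dt\Big)\big(I-\Phi(T,\zeta)\big)^{-1}.
\]
The second expression shows that $\lambda$ is as regular as the data and is $O(|\zeta|^2)$. The first shows that $\dot\lambda+\lambda\mathcal A+c=0$ on $e=0$. Hence the time derivative of $|\zeta|^2+\lambda e$ is $O(|x|^3)$ and vanishes to second order on $e=0$. It follows that
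\[
\widehat H=|\zeta|^2+\lambda(\zeta)e+e^T\Pi e
\]
has a non-degenerate minimum at $0$ and satisfies $d\widehat H/dt=-e^T(I+O(x))e$. Lemma~\ref{lem:pH} applies with $Y=e$.
\end{proof}
\end{theorem}

For a nonsingular stiffness matrix, such as that of (\ref{ex:one}), the design amounts to three steps.
\begin{itemize}
\item[P1.] Find a center manifold $w=\psi(\xi)$ of the system under the damping $u=-v$.
\item[P2.] Choose $K$ such that $A_h+B_cK$ is Hurwitz.
\item[P3.] Apply $u=-v+K(w-\psi(\xi))$.
\end{itemize}
On the center manifold this controller only removes energy, which is what the linear law applied to (\ref{ex:one}) failed to do.

Theorem~\ref{thm:suff} also explains why the counterexamples have non-integrable actuation. Suppose that $S_u\succ0$ and that the columns of $G$ span the same co-distribution as ${\mathbf d}h_1,\ldots,{\mathbf d}h_m$, where $h(0)=0$. A position feedback adds $\frac\epsilon2|h|^2$ to $V$ and leaves $S_u$ unchanged. The added Hessian is positive definite on $\ker S$, since $\ker S_c\cap\ker G_c^T=0$. For small $\epsilon>0$ the new stiffness matrix is therefore nonsingular, and the theorem applies.

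\subsection{The Exact Criterion}

\begin{theorem}\label{thm:main}
Let $\Sigma^\ell$ be a linear mechanical system with any degree of underactuation, written in the form (\ref{normal}). The following are equivalent.
\begin{description}
\item[(a)] Every smooth system (\ref{sys}) with linearization $\Sigma^\ell$ is confinable.
\item[(b)] Every smooth system (\ref{sys}) with linearization $\Sigma^\ell$ admits a general IDA-PBC law of class $C^r$ for each finite $r\geq1$.
\item[(c)] $\Sigma^\ell$ meets the oscillatory-mode criterion, and in addition $\det S\ne0$ or $d\le1$.
\end{description}
If $\det S=0$ and $S_u\succ0$ has a repeated eigenvalue, then (a) fails already for an analytic system.
\begin{proof}
(c) $\Rightarrow$ (b) is Theorem~\ref{thm:suff}, and (b) $\Rightarrow$ (a) is immediate.

(a) $\Rightarrow$ (c): If $S_u$ is not positive definite, then $\ddot z=-S_uz$ has unbounded solutions that start arbitrarily near $0$. In that case $\Sigma^\ell$ itself is not confinable.

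Suppose now that $S_u\succ0$, $\det S=0$ and $d\ge2$. Then $S_c$ is singular. Diagonalizing $S_u$ and $S_c$ orthogonally, we obtain coordinates $(z_1,z_2,y,\tilde q)$ in which $\Sigma^\ell$ is
\[
\ddot z_1=-\omega_1^2z_1,\qquad\ddot z_2=-\omega_2^2z_2,\qquad\ddot y=b^Tu,\qquad\ddot{\tilde q}=-\tilde S\tilde q+\tilde Gu .
\]
Let $H_3$ and $G_3$ be the Hamiltonian and the input matrix from Theorem~\ref{thm:smooth}, and put
\[
H=H_3+\frac12|\tilde p|^2+\frac12\tilde q^T\tilde S\tilde q,\qquad
G=\begin{bmatrix}G_3b^T\\ \tilde G\end{bmatrix}.
\]
This is a system of the form (\ref{sys}) with linearization $\Sigma^\ell$. Its $(z_1,z_2,y)$-part is the system of Theorem~\ref{thm:smooth} driven by the scalar input $b^Tu$, so it is not confinable. If $S_u$ has a repeated eigenvalue, arrange that $\omega_1=\omega_2$ and use Theorem~\ref{thm:analytic} instead.
\end{proof}
\end{theorem}

In particular, fix $n$ and $m\ge1$. The oscillatory-mode criterion guarantees Lyapunov stabilizability of all systems of these dimensions if and only if $n-m\le1$, and this is so for analytic systems as well as smooth ones. Indeed, $d\leq n-m$, and for $n-m\ge2$ the last statement of Theorem~\ref{thm:main} applies to $\ddot z=-z$, $\ddot\eta=u$. The restriction to one degree of underactuation in \cite[Theorem 2]{Ch14} thus cannot be removed by enlarging the class of controllers.

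\section{Conclusions and Future Work}

We have found the exact range of validity of the oscillatory-mode criterion for smooth frictionless mechanical systems. A linearization that meets it guarantees Lyapunov stabilizability when its stiffness matrix is nonsingular or it has at most one uncontrollable mode, and a general IDA-PBC law then exists. Every other linearization belongs to a smooth system that no control can keep near its equilibrium. Systems that meet the criterion and have this property occur with three degrees of freedom and one non-integrable actuator, and they can be analytic when two uncontrollable frequencies coincide.

Two questions are left open. The first concerns analytic systems with non-integrable actuation, a singular stiffness matrix and at least two uncontrollable modes, all with distinct frequencies. Our construction for such frequencies uses flat functions, and the analytic answer may depend on resonances. The second is whether the law in Theorem~\ref{thm:suff} can be taken $C^\infty$ on one fixed neighborhood when the data are only smooth and $d\ge2$.

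\end{document}
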